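\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amssymb,amsmath}

\newcommand{\Po}{\mathbb{P}}
\newcommand{\St}{\mathcal{S}}

\newtheorem{prob}{Problem}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Explicit Solutions of Consumption, Investment and Insurance Problems with Regime Switching and Proportional Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the infinite-horizon consumption, investment and insurance problem of Zou and Cadenillas. The economy switches among finitely many regimes, losses are proportional to wealth, premiums follow the expected value principle, and wealth is kept nonnegative. For logarithmic and power utility, under their conditions on the discount rate, we give a short and self-contained proof of their formulas for the value function and the optimal policy. In particular, the optimal contract is a deductible, which may amount to no insurance. One argument covers all four of their utility functions. It rests on a single identity for wealth multiplied by the marginal utility of the candidate policy. It uses no dynamic programming, no fixed point theorem, and no transversality condition on competing policies.
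\end{abstract}
\end{frontmatter}

\section{Introduction}

\citet{merton} showed that an investor with constant relative risk aversion should consume and invest fixed fractions of wealth. \citet{arrow} showed that a buyer who pays a proportional loading should insure only the part of a loss above a deductible. \citet{moore} joined the two decisions in continuous time, and \citet{sotomayor} solved Merton's problem in a market driven by a finite Markov chain.

\citet{zou} brought insurance and regime switching together. Their main result is the explicit value function and optimal policy for four utility functions (their Propositions 4.1--4.4), including the deductible form of the contract (their Theorem 4.1). The proof uses two verification theorems for the Hamilton--Jacobi--Bellman (HJB) equation, a perturbation analysis of the contract, two existence lemmas from \citet{sotomayor}, and a separate treatment of each utility function.

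The delicate step in this approach is the passage to an infinite horizon. When utility is unbounded below, the transversality condition can fail even for constant-proportion policies. For one regime, \citet{herdegen} overcome this by perturbing the utility function, and \citet{biffis} by combining homogeneity with the dynamic programming principle. The closest complete proof that we know is Section 3 of \citet{gutekunst}, which characterizes well-posedness under regime switching, without insurance. It combines the Poincar\'e--Miranda theorem, the theory of $M$-matrices, a Feynman--Kac computation and the perturbation of \citet{herdegen}.

Another classical route treats marginal utility as a state price and compares policies through a budget constraint; see \citet{kls}, \citet{cox} and \citet{duffie}. Such martingale and duality methods were applied to insurance by \citet{touzi} and \citet{perera}, and to Markov-modulated jump models on a finite horizon by \citet{lopez}. We borrow this principle.

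Our contribution is to show that, in the model of Zou and Cadenillas, it reduces the verification to one identity, equation \eqref{key}, with no dual problem to solve. The portfolio drops out of the drift in this identity. The contract enters only through a nonnegative cost, which vanishes for the deductible. Optimality then follows from a tangent line, for every degree of risk aversion at once. The algebraic system for the consumption rates is solved by maximizing a sum over a compact set, and its uniqueness is a by-product of optimality.

We make one convention explicit: a retained loss may not push wealth below zero. This is implicit in the HJB equation of \citet{zou}. It matters only for positive power utility with losses that can exceed wealth, and there their formula can fail without it.

Section \ref{sec_model} sets up the problem and Section \ref{sec_ver} records the verification principle. Section \ref{sec_sol} proves the main result, Theorem \ref{main}. Section \ref{sec_econ} interprets the proof, and Section \ref{sec_con} concludes.

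\section{The Model}\label{sec_model}

We work on a filtered probability space satisfying the usual conditions. Relative to its filtration, $W$ is a Brownian motion and $\epsilon$ is a Markov chain on $\St=\{1,\dots,S\}$ with generator $Q=(q_{ij})$. In regime $i$, the interest rate is $r_i$ and the stock has drift $\mu_i$ and volatility $\sigma_i>0$. Put
\[
\xi_i:=\frac{\mu_i-r_i}{\sigma_i},\qquad \gamma_i:=\frac{\xi_i^2}{2}.
\]

In regime $i$, losses arrive at rate $\lambda_i>0$. A loss at time $t$ has size $\eta_i l X_{t-}$, where $X$ is wealth, $\eta_i>0$, and $l\in(0,1)$ is drawn independently from a law $F$ when the loss occurs. Formally, the losses form a marked point process $N(dt,dl)$ with compensator $\lambda_{\epsilon(t-)}F(dl)\,dt$ and with no jump time in common with $\epsilon$. We write $\widetilde N$ for the compensated measure, and $E_l$ for integration against $F$ in the variable $l$ alone. This is the expectation that appears in the HJB equation and in the constants of \citet{zou}.

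\emph{A regime-dependent quantity written without its index is evaluated at $\epsilon(t-)$.} In $dt$-integrals we do not distinguish a process from its left limit.

A policy $u=(\pi,c,I)$ is a predictable choice of a stock proportion $\pi_t$, a consumption rate $c_t\ge0$, and an indemnity $I_t(l)\in[0,\eta lX_{t-}]$. With loading factors $\theta_i>0$, wealth starts at $x>0$ and follows
\begin{equation}\label{wealth}
\begin{split}
dX_t={}&\big((r+\sigma\xi\pi_t)X_t-c_t-\lambda(1+\theta)E_l[I_t]\big)dt+\sigma\pi_tX_t\,dW_t\\
&-\int\big(\eta lX_{t-}-I_t(l)\big)N(dt,dl).
\end{split}
\end{equation}
After the time $\Theta:=\inf\{t:X_t\le0\}$, wealth is frozen and $c=I=0$.

Fix $\alpha<1$ and weights $b_i>0$, with $b_i=1$ if $\alpha=0$. The utility function is
\[
U(c,i):=\begin{cases} b_i\,c^\alpha/\alpha, & \alpha\ne0,\\ \ln c, & \alpha=0,\end{cases}
\]
extended to $c=0$ by its limit. In both cases $U'(c,i)=b_ic^{\alpha-1}$. Given $\delta>0$ and $\epsilon(0)=i$, the criterion is
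\[
J(x,i;u):=E\int_0^\infty e^{-\delta t}U(c_t,\epsilon_t)\,dt .
\]
A policy is admissible, written $u\in\mathcal A_{x,i}$, if $X\ge0$ and
\[
E\int_0^t(c_s+\sigma^2\pi_s^2)\,ds<\infty\ \text{ for all } t,\qquad
E\int_0^\infty e^{-\delta t}U^+(c_t,\epsilon_t)\,dt<\infty .
\]
For such a policy \eqref{wealth} holds at all times, since both sides vanish after $\Theta$.

\begin{prob}\label{prob}
Compute $V(x,i):=\sup_{u\in\mathcal A_{x,i}}J(x,i;u)$ and find a policy that attains the supremum.
\end{prob}

The requirement $X\ge0$ is automatic if $\eta_il\le1$ almost surely in every regime. It is immaterial if $\alpha\le0$, because $\Po(\Theta<\infty)>0$ then gives $J=-\infty$. Section \ref{sec_solv} shows that it cannot be dropped in the remaining case.

\section{Verification Theorem}\label{sec_ver}

We need only the following classical sufficient condition.

\begin{thm}\label{ver}
Let $u^*$ be admissible, with $c^*>0$ and $J(x,i;u^*)$ finite. Let $H_t=e^{-\delta t}U'(c^*_t,\epsilon_t)$ for almost every $t$. If
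\[
E\int_0^\infty H_tc_t\,dt\le E\int_0^\infty H_tc^*_t\,dt<\infty\qquad\text{for all }u\in\mathcal A_{x,i},
\]
then $u^*$ is optimal.
\end{thm}

\begin{pf}
By concavity, $e^{-\delta t}U(c_t,\epsilon_t)\le e^{-\delta t}U(c_t^*,\epsilon_t)+H_t(c_t-c_t^*)$. The right-hand side is integrable for $dt\otimes\Po$, with integral at most $J(x,i;u^*)$. \hfill$\Box$
\end{pf}

We neither use nor reprove the two auxiliary HJB verification theorems of \citet{zou}. As stated, they lack a condition at infinity; see Section \ref{sec_hjb}.

\section{Explicit Solutions of Value Function and Optimal Strategies}\label{sec_sol}

\subsection{The deductible}

We begin with the static problem behind Theorem 4.1 of \citet{zou}, a version of Arrow's theorem. It can be solved one loss at a time. It explains our candidate policy, although the proof of Theorem \ref{main} does not rely on it.

\begin{thm}\label{ded}
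Let $v\in C^1(0,\infty)$ be increasing and strictly concave, and extend $v$ and $v'$ to $0$ by their limits. Fix $x>0$, $\theta>0$ and a bounded random loss $L\ge0$. Let $d\in(0,x)$ solve $v'(x-d)=(1+\theta)v'(x)$, and put $d:=x$ if there is no solution. Among contracts with $0\le I\le L$ and $L-I\le x$, the almost surely unique maximizer of
\[
E\big[v(x-L+I)-(1+\theta)v'(x)I\big]
\]
is $I=(L-d)^+$. If $\bar L:=\operatorname{ess\,sup}L\le x$, this contract vanishes almost surely if and only if $(1+\theta)v'(x)\ge v'(x-\bar L)$.
\end{thm}

\begin{pf}
Put $w=L-I$. Up to a term that does not involve $I$, the integrand is $\phi(w):=v(x-w)+(1+\theta)v'(x)w$. The derivative $\phi'$ is strictly decreasing, and $\phi'(0)=\theta v'(x)>0$. So $\phi$ is bounded and strictly increasing on $[0,d]$, and strictly decreasing on $[d,x]$. Its only maximizer on $[0,\min(L,x)]$ is therefore $\min(L,d)$. Finally, $\bar L\le d$ if and only if $\phi'(\bar L)\ge0$. \hfill$\Box$
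\end{pf}

If $v'(x)$ is proportional to $x^{\alpha-1}$, then the deductible in regime $i$ is $\nu_ix$, where
\[
\nu_i:=1-(1+\theta_i)^{-1/(1-\alpha)}\in(0,1).
\]
For this contract, define
\[
y_i(l):=1-\min(\eta_il,\nu_i),\quad g_i(l):=y_i(l)^{\alpha-1},\quad p_i:=(1+\theta_i)E_l[(\eta_il-\nu_i)^+].
\]
A loss multiplies wealth by $y_i$ and marginal utility by $g_i$. We have $1-\nu_i\le y_i\le1$, and $y_i=1-\nu_i$ whenever the contract pays. Hence
\begin{equation}\label{slack}
1\le g_i\le1+\theta_i,\qquad (1+\theta_i-g_i)\,(\eta_il-\nu_i)^+=0 .
\end{equation}
Since $1-\eta_il=y_i-(\eta_il-\nu_i)^+$, it follows that
\begin{equation}\label{mean}
E_l[g_i\,(1-\eta_il)]=E_l[y_i^\alpha]-p_i .
\end{equation}

\subsection{The consumption rates}

Put
\[
\rho_i:=\delta-\alpha r_i-\frac{\alpha\gamma_i}{1-\alpha}+\lambda_i\big(1-E_l[y_i^\alpha]+\alpha p_i\big).
\]
For $a\in(0,\infty)^S$, consider the system
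\begin{equation}\label{system}
(1-\alpha)\kappa_i+\frac{(Qa)_i}{a_i}=\rho_i,\qquad \kappa_i:=\Big(\frac{b_i}{a_i}\Big)^{1/(1-\alpha)},\qquad i\in\St .
\end{equation}
We solve it by a finite-dimensional form of Perron's method of subsolutions.

\begin{lem}\label{exist}
If $\rho_i>0$ for all $i$, then \eqref{system} has a positive solution.
\end{lem}

\begin{pf}
Let $G_i(a)$ be the left-hand side of the $i$th equation. It is continuous, and nondecreasing in $a_j$ for $j\ne i$. Since $Q\mathbf 1=0$, there is a small $s>0$ with $G_i(s\mathbf 1)\ge\rho_i$ for all $i$. So the closed set
\[
\mathcal K:=\{a\in[s,\infty)^S:\ G_i(a)\ge\rho_i\text{ for all }i\}
\]
is not empty. If $a_i$ is the largest coordinate of $a\in\mathcal K$, then $(Qa)_i\le0$. This gives $(1-\alpha)\kappa_i\ge\rho_i$, that is, $a_i\le b_i((1-\alpha)/\rho_i)^{1-\alpha}$. Thus $\mathcal K$ is compact.

Let $a$ maximize $\sum_ja_j$ over $\mathcal K$. If $G_i(a)>\rho_i$ for some $i$, we could increase $a_i$ slightly and remain in $\mathcal K$. Hence $G_i(a)=\rho_i$ for all $i$. \hfill$\Box$
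\end{pf}

\subsection{The value function and the optimal policy}

We shall apply one standard moment bound, and only to the candidate policy.

\begin{lem}\label{moment}
Let $dY_t=Y_{t-}(h_t\,dt+dK_t)$ with $Y_0$ constant. Suppose that $|h|\le C$ and that $K$ is a locally square-integrable martingale with $d\langle K\rangle_t\le C\,dt$. Then $E[Y_t^2]\le Y_0^2e^{3Ct}$, and $\int Y_-\,dK$ is a martingale.
\end{lem}

\begin{pf}
We have $d(Y^2)=Y_-^2(2h\,dt+2\,dK+d[K])$. So $e^{-3Ct}Y_t^2$ is a nonnegative local supermartingale, which gives the bound. It follows that $E\int_0^tY_{s-}^2\,d\langle K\rangle_s<\infty$ for all $t$. \hfill$\Box$
\end{pf}

\begin{thm}\label{main}
In the model of Section \ref{sec_model}, suppose that $\rho_i>0$ for all $i\in\St$. Then \eqref{system} has exactly one positive solution $a$, and the policy
\[
\pi^*_t=\frac{\mu-r}{(1-\alpha)\sigma^2},\qquad c^*_t=\kappa X^*_{t-},\qquad I^*_t(l)=(\eta l-\nu)^+X^*_{t-}
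\]
is admissible and optimal for Problem \ref{prob}. If $\alpha\ne0$, then
\[
V(x,i)=a_i\,\frac{x^\alpha}{\alpha}.
\]
If $\alpha=0$, then $\rho_i=\kappa_i=\delta$ and, with $\mathbb I$ the identity matrix,
\[
V(x,i)=\frac{\ln(\delta x)+\big((\delta\mathbb I-Q)^{-1}m\big)_i}{\delta},\qquad
m_j:=r_j+\gamma_j-\delta+\lambda_j\big(E_l[\ln y_j]-p_j\big).
\]
\end{thm}

\begin{pf}
Let $a$ be any positive solution of \eqref{system}; one exists by Lemma \ref{exist}. Under $u^*$, equation \eqref{wealth} is linear:
\begin{equation}\label{xstar}
\frac{dX_t^*}{X^*_{t-}}=\Big(r+\frac{2\gamma}{1-\alpha}-\kappa-\lambda p\Big)dt+\frac{\xi}{1-\alpha}\,dW_t+\int(y-1)\,N(dt,dl).
\end{equation}
Its solution is strictly positive because $y\ge1-\nu>0$. Define
\[
H_t:=e^{-\delta t}a_{\epsilon(t)}(X^*_t)^{\alpha-1}.
\]
Since $a_i=b_i\kappa_i^{\alpha-1}$, we have $H_t=e^{-\delta t}U'(c_t^*,\epsilon_t)$ for almost every $t$.

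\medskip
\emph{Step 1: the dynamics of $H$.}
By Dynkin's formula,
\[
da_{\epsilon(t)}=a_{\epsilon(t-)}\Big(\frac{Qa}{a}\,dt+dM_t\Big),
\]
where $M$ is a finite-variation martingale that jumps only with $\epsilon$, and $d\langle M\rangle_t/dt$ is bounded. It\^o's formula and \eqref{xstar} give
\[
\frac{dH_t}{H_{t-}}=k\,dt-\xi\,dW_t+dM_t+\int(g-1)\,N(dt,dl),
\]
where
\begin{align*}
k&=-\delta+\frac{Qa}{a}-(1-\alpha)(r-\kappa-\lambda p)-2\gamma+\frac{2-\alpha}{1-\alpha}\,\gamma\\
&=\rho-\delta-(1-\alpha)(r-\lambda p)+\frac{\alpha\gamma}{1-\alpha}
&&\text{by \eqref{system}}\\
&=-r+\lambda\big(1-E_l[y^\alpha]+p\big)\\
&=-r+\lambda E_l[1-g\,(1-\eta l)]
&&\text{by \eqref{mean}.}
\end{align*}

\emph{Step 2: the budget identity.}
Let $u$ be either $u^*$ or any admissible policy, and let $X$ be its wealth. At a loss, $HX$ jumps by $H_{t-}\Phi_t(l)$, where
\[
\Phi_t(l):=\big(g\,(1-\eta l)-1\big)X_{t-}+g\,I_t(l).
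\]
Apply the product rule to $HX$. The interest term in \eqref{wealth} cancels against the term $-r$ in $k$. The excess return $\sigma\xi\pi X$ cancels against the Brownian covariation. What remains is
\begin{align*}
\frac{d(H_tX_t)}{H_{t-}}={}&\big(\lambda E_l[1-g\,(1-\eta l)]X_t-c_t-\lambda(1+\theta)E_l[I_t]\big)dt\\
&+X_{t-}\big((\sigma\pi_t-\xi)\,dW_t+dM_t\big)+\int\Phi_t\,N(dt,dl).
\end{align*}
Compensating $N$ adds $\lambda E_l[\Phi_t]$ to the drift, which removes the term in $X$. Therefore
\begin{equation}\label{key}
H_tX_t+\int_0^tH_s\Big(c_s+\lambda E_l\big[(1+\theta-g)I_s\big]\Big)ds=H_0x+R_t ,
\end{equation}
where $R_0=0$ and
\[
dR_t=H_{t-}X_{t-}\big((\sigma\pi_t-\xi)\,dW_t+dM_t\big)+H_{t-}\int\Phi_t\,\widetilde N(dt,dl).
\]
The process $R$ is a local martingale, because $H_-X_-$ is locally bounded and $|\Phi|$ is at most a constant times $X_-$. By \eqref{slack}, every term on the left of \eqref{key} is nonnegative. So $H_0x+R$ is a supermartingale, and monotone convergence gives
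\begin{equation}\label{budget}
E\int_0^\infty H_t\Big(c_t+\lambda E_l\big[(1+\theta-g)I_t\big]\Big)dt\le H_0x .
\end{equation}
In particular, $E\int_0^\infty H_tc_t\,dt\le H_0x$.

\medskip
\emph{Step 3: the candidate spends the whole budget.}
For $u^*$, the insurance term in \eqref{key} vanishes by \eqref{slack}, and $\Phi=(y^\alpha-1)X^*_-$. Thus $Z:=HX^*$ satisfies
\[
\frac{dZ_t}{Z_{t-}}=-\kappa\,dt+\frac{\alpha\xi}{1-\alpha}\,dW_t+dM_t+\int(y^\alpha-1)\,\widetilde N(dt,dl).
\]
The coefficients are bounded, so Lemma \ref{moment} yields
\[
E[Z_t]+E\int_0^t\kappa Z_s\,ds=Z_0.
\]
Since $\min_j\kappa_j>0$, the function $t\mapsto E[Z_t]$ is nonincreasing and integrable on $[0,\infty)$. Hence it tends to $0$, and
\begin{equation}\label{equal}
E\int_0^\infty H_tc_t^*\,dt=H_0x=a_ix^\alpha .
\end{equation}

\emph{Step 4: the value.}
If $\alpha\neq0$, then $e^{-\delta t}U(c_t^*,\epsilon_t)=H_tc^*_t/\alpha$. This has constant sign, and \eqref{equal} gives $J(x,i;u^*)=a_ix^\alpha/\alpha$.

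If $\alpha=0$, then \eqref{system} reads $(\delta\mathbb I-Q)a=\mathbf 1$. The matrix has inverse $\int_0^\infty e^{-\delta s}e^{sQ}ds$, so $a=\mathbf 1/\delta$ is the only solution and $\kappa_j=\delta$. By \eqref{xstar},
\[
\ln X_t^*=\ln x+\int_0^tm_{\epsilon(s)}\,ds+\int_0^t\xi\,dW_s+\int_0^t\!\!\int\ln y\ \widetilde N(ds,dl).
\]
All integrands are bounded, so $E|\ln X^*_t|$ grows at most linearly in $t$. By Fubini's theorem,
\[
J(x,i;u^*)=\int_0^\infty e^{-\delta t}\Big(\ln(\delta x)+\int_0^t(e^{sQ}m)_i\,ds\Big)dt,
\]
which is the stated expression.

In both cases the discounted utility of $c^*$ is integrable. Moreover, $\pi^*$ is bounded, $0\le I^*\le\eta lX_-^*$, and $E\int_0^tc^*_s\,ds<\infty$ by Lemma \ref{moment} applied to \eqref{xstar}. So $u^*$ is admissible. By \eqref{budget}, \eqref{equal} and Theorem \ref{ver}, it is optimal.

Finally, for $\alpha\ne0$ we have shown that every positive solution of \eqref{system} satisfies $a_i=\alpha V(1,i)$ for all $i$. Hence the solution is unique. \hfill$\Box$
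\end{pf}

\begin{exm}
Propositions 4.1--4.4 of \citet{zou}, together with their Lemmas 4.2--4.4, are the following cases of Theorem \ref{main}. The last column translates into their constants.
\[
\begin{array}{c|c|c|c}
U(c,i) & \alpha & b_i & \text{constants}\\ \hline
\ln c & 0 & 1 & \hat A=\delta^{-1}(\delta\mathbb I-Q)^{-1}m\\
-c^\alpha & \alpha<0 & -\alpha & a_i=-\alpha\tilde A_i^{1-\alpha},\ \ \kappa_i=1/\tilde A_i\\
c^\alpha & 0<\alpha<1 & \alpha & a_i=\alpha\bar A_i^{1-\alpha},\ \ \kappa_i=1/\bar A_i\\
\beta_ic^{1/2} & 1/2 & \beta_i/2 & a_i=\check A_i^{1/2}/2,\ \ \kappa_i=\beta_i^2/\check A_i
\end{array}
\]
In the first case, $\rho_i=\delta>0$. In the second, $\rho_i>0$ is exactly their hypothesis. In the last two, their hypotheses include $\delta>\alpha r_i+\alpha\gamma_i/(1-\alpha)$, which implies $\rho_i>0$ because $y_i^\alpha\le1$ and $p_i\ge0$. Their restriction to two regimes in the last case is not needed.
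\end{exm}

\begin{rem}
Positivity of $\rho$ was used only to bound $\mathcal K$. It is enough to have a vector $h>0$ with $\rho_ih_i>(Qh)_i$ for all $i$. Indeed, an index $i$ maximizing $a_i/h_i$ satisfies $(Qa)_i/a_i\le(Qh)_i/h_i<\rho_i$, which again bounds $a$. Without losses, this is the $M$-matrix condition of \citet{gutekunst}.
\end{rem}

\section{Economic Analysis}\label{sec_econ}

This section interprets the proof and its assumptions. None of it is needed for Theorem \ref{main}.

\subsection{When to buy insurance}

Per unit of expected indemnity, the investor values coverage of a loss of proportion $l$ at $g_i(l)$, while the insurer charges $1+\theta_i$. By \eqref{slack}, the value never exceeds the price, and the policy $u^*$ buys coverage only where the two agree. It buys some insurance in regime $i$ exactly when $F\{l:\eta_il>\nu_i\}>0$.

Combining \eqref{budget} and \eqref{equal} with the tangent inequality of Theorem \ref{ver} gives, under the hypotheses of Theorem \ref{main} and for every admissible $u$,
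\[
V(x,i)-J(x,i;u)\ \ge\ E\int_0^\infty\lambda H_t\,E_l\big[(1+\theta-g)I_t\big]\,dt .
\]
This is a lower bound on the utility lost by insuring losses below the deductible.

\subsection{Losses that exceed wealth}\label{sec_solv}

Take one regime, $0<\alpha<1$, $l\equiv1/2$ and $\delta>\alpha r+\alpha\gamma/(1-\alpha)$. As $\eta\to\infty$, we have $p\to\infty$ and $\rho\to\infty$. Hence $a=b((1-\alpha)/\rho)^{1-\alpha}\to0$.

Now suppose that the investor could walk away from a negative balance. For $\eta>2$, the policy $\pi=0$, $c=rX$, $I=0$, with $r>0$, holds wealth at $x$ until the first loss and then stops. It earns $U(rx)/(\delta+\lambda)>0$, whatever the value of $\eta$. For large $\eta$ this exceeds $ax^\alpha/\alpha$. So the requirement $X\ge0$ is needed for the formula itself.

\subsection{The HJB equation does not determine the value}\label{sec_hjb}

Theorems 3.1 and 3.2 of \citet{zou} identify the value function from any increasing concave solution of the HJB equation that has the right limit at $0$ and an admissible feedback policy. This requires a further condition at infinity. \citet{gutekunst} make a related observation about \citet{sotomayor}.

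For an example, take one regime, no losses, $r=\delta=\sigma=1$ and $\mu=2$. For $v(x)=\inf_{z>0}(f(z)+xz)$, the HJB equation becomes
\[
f(z)=\tfrac12z^2f''(z)+\sup_{c>0}\big(U(c)-cz\big).
\]
For every $B\ge0$, it is solved by $f=-\ln z-\frac12+B/z$ when $U=\ln c$, and by $f=\frac{16}{5}z^{-1/2}+B/z$ when $U=3c^{1/3}$. Each resulting $v$ is smooth, increasing and concave, with $v(0+)=U(0)$. Its feedback policy has $\pi=-zf''/f'\in[1,2]$ and $0<c\le X$. Hence $E[X_t^{1/3}]\le x^{1/3}e^{7t/12}$, and the policy is admissible. But $v$ is strictly increasing in $B$, so at most one of these functions is $V$. The explicit solutions are not affected, as Theorem \ref{main} shows.

\section{Conclusions}\label{sec_con}

For logarithmic and power utility, proportional losses and nonnegative wealth, we have recovered the explicit solutions of \citet{zou} under the single hypothesis $\rho_i>0$, which holds in each of their cases. Priced by the marginal utility of the candidate policy, no admissible consumption stream costs more than the initial wealth, and the candidate's stream costs exactly that amount. Concavity then gives optimality. The only behavior at infinity that has to be checked is the candidate's own, and it follows from the positivity of the consumption rates.

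\end{document}
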